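# An exponential lower bound for Newton-type schemes applied to Huberized models with concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case behavior of the R-regularized Newton scheme of Hintermüller and Wu is studied for least-squares models with a Huberized bridge, fraction or logarithmic prior. For any fixed regularization and Huber parameters, we construct problems in $n$ unknowns with a banded, well-conditioned matrix and a single stationary point, which is a nondegenerate minimizer. From an open set of initial guesses, the scheme needs $\Omega(2^{n/2})$ iterations to halve the gradient norm. This holds for every rule for the regularization weight, provided that the line search enlarges trial steps by bounded factors. The resulting lower bound matches the $O(\varepsilon^{-2})$ estimate behind the global convergence theorem up to the cube of a logarithm. On the same problems, a bound of $\Omega(2^{n/4})$ holds for every method whose steps decrease both the objective and its second-order model.

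**Keywords** Sparsity · Concave priors · Semismooth Newton method · Worst-case complexity · Lower bounds

## 1 Introduction

Concave priors are widely used for computing sparse solutions in signal processing, statistics and optimal control. The resulting objectives are nonconvex and nonsmooth, and a common numerical approach is to smooth the prior near the origin and then look for a stationary point. Hintermüller and Wu [8, 9] combine a Huber-type smoothing with a semismooth Newton method, whose Hessian is corrected by a so-called R-regularization. Their convergence results [9, Theorems 3.7 and 3.8] assert global convergence and, under a second-order condition, a superlinear local rate.

These results are asymptotic. The line search argument behind the first one shows that $O(\varepsilon^{-2})$ iterations bring the gradient norm below $\varepsilon$, which is also the guarantee for steepest descent. One may hope for much more from a Newton method on such a structured problem. For instance, if the fidelity term is a well-conditioned quadratic and the only stationary point is a nondegenerate minimizer, one might expect a number of iterations polynomial in the dimension and in $\log(1/\varepsilon)$.

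The lower bounds known to us do not decide this question. Cartis, Gould and Toint [4] show that Newton's method can be essentially as slow as steepest descent; see [11] for a related trust-region result. Their objectives interpolate data along a prescribed sequence of iterates, with one piece per iteration. The bound $\Omega(\varepsilon^{-2})$ of Carmon et al. [3] applies to all oracle-based methods, in a dimension that grows polynomially in $1/\varepsilon$. Closest to our work is a theorem of Jarre [10], by which piecewise linear descent paths need exponentially many segments on Nesterov's quartic Chebyshev–Rosenbrock function. None of these functions is a least-squares model with a given concave prior. For such models, global minimization is known to be NP-hard [5], and $O(\varepsilon^{-2})$ upper bounds for scaled stationarity are available [2]. We also mention the exponentially long Lasso paths in [12], the examples of failure of a reweighted $\ell^1$-solver in [1], and the conditional hardness of computing KKT points of quadratic programs [6].

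In this paper we show that the $O(\varepsilon^{-2})$ estimate is sharp up to a factor $\log^3(1/\varepsilon)$, already with $O(\log(1/\varepsilon))$ unknowns and in the favorable situation just described. Here $\varepsilon$ is measured in the usual scale-invariant way; see (2.7). The prior is only required to be most concave at the Huber threshold, which is true of all three examples in [9]. The lower bound does not depend on how the regularization weight and the dual variable are updated. Our one requirement on the line search is that steps longer than the unit step are reached by successive enlargements with bounded factors. An exponential bound with half the exponent holds for trust-region methods, cubic regularization and reweighting methods.

The construction uses the jump of the second derivative at the Huber threshold to build a narrow valley with exponentially many corners. Repeated folding by the absolute value is borrowed from the nonsmooth Chebyshev–Rosenbrock function [7], and each fold is enforced by a form of the implicit Lagrangian of Mangasarian and Solodov [13]. Our folds have slope one, so that errors accumulate only polynomially, and this leads to the sharp exponent. Unlike in [10], the objective may increase between consecutive iterates, as it can during an actual Newton step.

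The examples are worst-case constructions. The matrix is scaled according to the curvature of the prior, the initial guesses are chosen by us, and the valley occupies a small neighborhood of the solution. Accordingly, our statements concern relative reductions of the gradient norm and of the objective gap. The constants are not optimized.

Section 2 recalls the model and the scheme, and isolates the property of the steps that we use. Section 3 contains the construction and the lower bound. Section 4 draws the consequences for the R-regularized Newton scheme, for other methods and for other sparsifying transforms.

## 2 Huberized model with concave priors

We consider the problem

$$\min_{u\in\mathbb R^n} f_\gamma(u)=\frac12\|Au-z\|^2+\alpha\sum_j\psi_\gamma(|(Gu)_j|), \tag{2.1}$$

where $A$ is invertible and $\alpha,\gamma>0$. As in [9], the prior $\psi:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, concave, and $C^2$ on $(0,\infty)$. Its Huber relaxation is

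$$\psi_\gamma(\xi)=\begin{cases}\dfrac{\psi'(\gamma)}{2\gamma}\,\xi^2,&0\le\xi<\gamma,\\[2mm] \psi(\xi)-\psi(\gamma)+\dfrac{\gamma\psi'(\gamma)}2,&\xi\ge\gamma.\end{cases}$$

Throughout the paper we assume in addition that

$$\psi''(\gamma)<0\qquad\text{and}\qquad\psi''(\xi)\ge\psi''(\gamma)\quad\text{for all }\xi\ge\gamma. \tag{2.2}$$

At $\xi=\gamma$, the second derivative of $\alpha\psi_\gamma$ jumps from $b$ to $-\kappa$, where

$$b:=\alpha\psi'(\gamma)/\gamma>0,\qquad \kappa:=-\alpha\psi''(\gamma)>0.$$

**Example 2.1 (Admissible priors)** Condition (2.2) holds for every $\gamma>0$ in the following cases.

- Bridge prior: $\psi(\xi)=\xi^q/q$ with $0<q<1$. Here $b/\kappa=1/(1-q)$ does not depend on $\alpha$ or $\gamma$.
- Fraction prior: $\psi(\xi)=q\xi/(1+q\xi)$ with $q>0$.
- Logarithmic prior: $\psi(\xi)=\log(1+q\xi)$ with $q>0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $D(v)$ for the diagonal matrix with diagonal $v$, and $\xi_\pm=\max(\pm\xi,0)$. Scalar operations act on vectors componentwise. The gradient of $f_\gamma$ is Lipschitz continuous with constant $L:=\|A\|^2+\max(b,\kappa)\|G\|^2$. We use the generalized Hessian

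$$H(u):=A^\top A+G^\top D(\eta(Gu))G,\qquad \eta(\xi):=\begin{cases}b,&|\xi|<\gamma,\\ \alpha\psi''(|\xi|),&|\xi|\ge\gamma.\end{cases}$$

Any other generalized second derivative at $|\xi|=\gamma$ leads to a matrix $\succeq H(u)$.

### 2.1 The R-regularized Newton scheme

We recall the features of [9, Algorithm 3.6] that are needed below. Let $\varphi(\xi)=\xi/\psi'(\xi)$, $g^k=\nabla f_\gamma(u^k)$ and $\mu^k=\max(|Gu^k|,\gamma)$.

**Algorithm 2.2 (R-regularized Newton scheme)**

Require: $\varepsilon_R\ge0$, $0<\varepsilon_d\le1$, $0<\tau_1<\tau_2<1$, and an initial guess $u^0$. For $k=0,1,\dots$:

1. Select a weight $\beta^k\in[0,1]$ and a dual vector $\tilde p^k$ that satisfies $|\tilde p^k|\le\psi'(\mu^k)$ and vanishes where $|Gu^k|<\gamma$. Solve $B^kd^k=-g^k$, where
$$B^k=A^\top A+\alpha G^\top D\Big(\varphi(\mu^k)^{-1}\Big(1-(1-\beta^k)\,\tilde p^k\,\frac{\varphi'(\mu^k)\,Gu^k}{\mu^k}\Big)\Big)G+\beta^k\varepsilon_RI. \tag{2.3}$$
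The selection must be such that
$$-(g^k)^\top d^k\ge\varepsilon_d\|g^k\|\|d^k\|. \tag{2.4}$$
2. Set $u^{k+1}=u^k+a^kd^k$, where $a^k>0$ satisfies
$$f_\gamma(u^{k+1})\le f_\gamma(u^k)+\tau_1a^k(g^k)^\top d^k, \tag{2.5}$$
$$(g^{k+1})^\top d^k\ge\tau_2(g^k)^\top d^k. \tag{2.6}$$

In [9], the vector $\tilde p^k$ is a truncated dual iterate. The weight $\beta^k$ comes from a trust-region mechanism and is reset to one when (2.4) fails. Every run of that algorithm with $\beta^0\in[0,1]$ is therefore a run of Algorithm 2.2.

For a tolerance $\varepsilon>0$, we measure the difficulty of a problem by

$$\mathcal N:=\frac{L\,\big(f_\gamma(u^0)-\min f_\gamma\big)}{\varepsilon^2}. \tag{2.7}$$

The next statement is the standard quantitative form of Zoutendijk's theorem [14, Theorem 3.2].

**Theorem 2.3 (Upper bound)** *In any run of Algorithm 2.2, at most $\mathcal N/(\tau_1(1-\tau_2)\varepsilon_d^2)$ iterates satisfy $\|g^k\|>\varepsilon$.*

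*Proof* By (2.6) we have $(1-\tau_2)|(g^k)^\top d^k|\le La^k\|d^k\|^2$. Together with (2.4) and (2.5), this gives $f_\gamma(u^k)-f_\gamma(u^{k+1})\ge\tau_1(1-\tau_2)\varepsilon_d^2\|g^k\|^2/L$. Summation over $k$ proves the claim. □

### 2.2 Regular steps

A lower bound needs some restriction on the steps, since a single step could otherwise lead from $u^0$ to the solution. We use the following one.

**Definition 2.4 (Regular step)** Let $\Gamma\ge2$ and $\ell\in\mathbb R$. A step from $u$ to $u+\Delta$ is *$\Gamma$-regular at level $\ell$* if $f_\gamma(u)\le\ell$, $f_\gamma(u+\Delta)\le\ell$, and at least one of the following conditions holds:

- (R1) $\Delta^\top H(u)\Delta\le\Gamma\|\nabla f_\gamma(u)\|\|\Delta\|$.
- (R2) $f_\gamma(u+\lambda\Delta)\le\ell$ for some $\lambda\in[1/\Gamma,1/2]$.

Condition (R1) holds whenever the step does not increase the second-order model of $f_\gamma$ at $u$. Condition (R2) allows any direction and involves only one intermediate point.

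Let $\Lambda\ge2$. We say that a line search has *expansion factor $\Lambda$* if, whenever it returns $a^k>1$, there are numbers $1=a_0<a_1<\dots<a_J=a^k$ with $a_{i+1}\le\Lambda a_i$ and $f_\gamma(u^k+a_id^k)\le f_\gamma(u^k)$ for all $i$. Nothing is required of step sizes $a^k\le1$. The experiments in [9] use the line search from [14]. The bracketing procedure [14, Algorithm 3.5] has this property when it starts from the unit step and enlarges trial steps by factors of at most $\Lambda$.

**Lemma 2.5** *If the line search has expansion factor $\Lambda$, then the $k$th step of Algorithm 2.2 is $2\Lambda$-regular at level $f_\gamma(u^k)$. Moreover, with $\omega=\tau_1\varepsilon_d$ we have*

$$f_\gamma(u^k)-f_\gamma(u^{k+1})\ge\omega\,\|\nabla f_\gamma(u^k)\|\,\|u^{k+1}-u^k\|. \tag{2.8}$$

*This remains true if the linear system is solved only up to $\|B^kd^k+g^k\|\le\|g^k\|$.*

*Proof* Inequality (2.8) follows from (2.4) and (2.5). We have $\varphi'>0$, $\psi''=(1-\psi'\varphi')/\varphi$ and $\alpha/\varphi(\gamma)=b$. Hence the conditions on $\tilde p^k$ and $\beta^k$ give $B^k\succeq H(u^k)$. If $a^k\le2$, then $\Delta=a^kd^k$ satisfies

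$$\Delta^\top H(u^k)\Delta\le a^k\Delta^\top B^kd^k\le4\|g^k\|\|\Delta\|,$$

which implies (R1). If $a^k>2$, take the largest $i$ with $a_i\le a^k/2$. Then $a_i\ge a_{i+1}/\Lambda>a^k/(2\Lambda)$, so (R2) holds with $\lambda=a_i/a^k$. □

## 3 An exponential lower bound

In this section $G=I$. We first study a piecewise quadratic function, then reproduce it within the model (2.1), and finally bound the progress of a regular step.

Fix $\Gamma\ge2$, $0<\zeta\le1/2$ and $0<\omega\le1$. Choose $\delta>0$, depending only on $b/\kappa$ and $\zeta$, so small that with $K:=(b+\kappa)/(1-\delta^2)$ we have

$$\delta\le2^{-18},\qquad 18K\delta\le\zeta\kappa,\qquad 6K\delta\le\kappa^2/b. \tag{3.1}$$

The letter $C\ge1$ denotes constants that depend only on $\delta$ and $\Gamma$ and may change from line to line. For an integer $m\ge3$ we put

$$n=2m+1,\qquad N=2^m,\qquad c_i=2^{m-i},\qquad\theta=\frac{\omega}{m^2},\qquad T=\sqrt{1+m(1+\delta^2)}.$$

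### 3.1 A folded valley

Our building block is the $C^1$-function

$$P(x,y)=\frac{1-\delta^2}2\,(x_-^2+y_-^2)+\frac{\delta^2}2\,(x^2+y^2)+\delta xy.$$

Up to a linear change of variables and a constant factor, it is the implicit Lagrangian of [13]. We also regard $P$ as a function of

$$w=\frac{x-y}{1+\delta},\qquad s=\frac{x+y}{1-\delta},$$

and we note that

$$y+\delta x=\tfrac{1-\delta^2}2(s-w),\quad x+\delta y=\tfrac{1-\delta^2}2(s+w),\quad x^2+y^2\le(1+\delta^2)\max(w^2,s^2). \tag{3.2}$$

**Lemma 3.1** *If $xy\le0$, then $P=\frac18(1-\delta^2)^2(s-|w|)^2$. If $xy\ge0$, then $P\ge\frac{\delta^2}2(x^2+y^2)$. Moreover, $P$ vanishes exactly where $s=|w|$, and on all of $\mathbb R^2$ we have*

$$|\partial_wP|\le|\partial_sP|,\qquad C^{-1}\sqrt P\le|\partial_sP|\le C\sqrt P,\qquad\big|s-|w|\big|\le C\sqrt P. \tag{3.3}$$

*Proof* For $x\ge0\ge y$ we have $P=\frac12(y+\delta x)^2$ and $w\ge0$. For $y\ge0\ge x$ we have $P=\frac12(x+\delta y)^2$ and $w\le0$. By (3.2), this proves the first formula and (3.3) for $xy\le0$. All points with $s=|w|$ belong to this case.

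For $xy\ge0$ the lower bound on $P$ is immediate, and differentiation gives

$$(\partial_wP,\partial_sP)=\frac{1-\delta^2}2\cdot\begin{cases}\delta\,(y-x,\;x+y),&x,y\ge0,\\(x-y,\;x+y),&x,y\le0.\end{cases}$$

Here $|x-y|\le|x+y|$, and both $|x+y|$ and $\sqrt P$ are comparable to $\sqrt{x^2+y^2}$. This proves (3.3) in the remaining case. □

For $v=(t,x_1,y_1,\dots,x_m,y_m)\in\mathbb R^n$, let $w_i$, $s_i$ and $P_i$ be the above quantities for the pair $(x_i,y_i)$. With $s_0:=t$ and $r_i:=w_i-s_{i-1}+c_i$, define

$$F(v)=\theta t+E(v),\qquad E(v)=\frac{1-\delta^2}2\,t_-^2+\sum_{i=1}^mP_i+\frac\delta2\sum_{i=1}^mr_i^2. \tag{3.4}$$

The zero set of $E$ is the polygonal curve given by $t\ge0$, $w_i=s_{i-1}-c_i$ and $s_i=|w_i|$. It is the floor of a valley that descends as $t$ decreases. The first inequality in (3.3) prevents stationary points at its corners.

**Lemma 3.2** *For all $v\in\mathbb R^n$ we have*

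$$|\theta-(1-\delta^2)t_-|\le T\|\nabla F(v)\|, \tag{3.5}$$

$$\sum_{i=1}^m(P_i+r_i^2)\le Cm^2\|\nabla F(v)\|^2, \tag{3.6}$$

$$\|\nabla F(v)\|\le\theta+C\sqrt{E(v)}. \tag{3.7}$$

*Proof* By (3.3) there are $\sigma_i\in[-1,1]$ with $\partial_wP_i+\sigma_i\partial_sP_i=0$. Define a direction $\dot v$ by $\dot t=1$, $\dot w_i=\dot s_{i-1}$ and $\dot s_i=\sigma_i\dot w_i$. The derivatives of all $P_i$ and $r_i$ along $\dot v$ vanish, so that $\nabla F(v)^\top\dot v=\theta-(1-\delta^2)t_-$. Since $\|\dot v\|\le T$ by (3.2), we obtain (3.5).

In the coordinates $(t,w,s)$, and with $r_{m+1}:=0$, we have

$$\partial_{w_i}F=\partial_wP_i+\delta r_i,\qquad\partial_{s_i}F=\partial_sP_i-\delta r_{i+1}.$$

Thus $|\partial_sP_i|\le\delta|r_{i+1}|+|\partial_{s_i}F|$ and $\delta|r_i|\le|\partial_sP_i|+|\partial_{w_i}F|$. Backward induction yields

$$\max(|\partial_sP_i|,\delta|r_i|)\le\sum_{j=1}^m\big(|\partial_{w_j}F|+|\partial_{s_j}F|\big)\le C\sqrt m\,\|\nabla F(v)\|. \tag{3.8}$$

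Together with (3.3), this gives (3.6). Finally, (3.7) follows from the same formulas for the partial derivatives, from $\partial_tF=\theta-(1-\delta^2)t_--\delta r_1$, and from (3.3). □

Next we describe the bottom of the valley and the point from which the iteration will start.

**Lemma 3.3** *(i) The function $F$ has exactly one stationary point $v^*$, and $-\theta\le\min F=F(v^*)\le0$. No coordinate of $v^*$ vanishes, and the eigenvalues of $\nabla^2F(v^*)$ lie in $[1/(Cm^2),C]$.*

*(ii) If $m\ge C$, there is a point $\bar v$ with $\bar t=N-\frac12$, $F(\bar v)<\theta N$ and $\|\nabla F(\bar v)\|=\theta/T$.*

*Proof* (i) By (3.5) and (3.6), a stationary point must satisfy $t=t^*:=-\theta/(1-\delta^2)$ and $r_i=P_i=0$. These equations determine a unique point, which minimizes $F$ with value $-\theta^2/(2(1-\delta^2))$. At this point $s_i=|w_i|=c_i+|t^*|>0$, and hence $x_iy_i<0$.

Near $v^*$, the function $F$ is therefore quadratic. Its Hessian form is a sum of the squares of the $n$ linear forms

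$$\dot t,\qquad\dot w_i-\dot s_{i-1},\qquad\dot s_i-\operatorname{sgn}(w_i^*)\,\dot w_i,$$

with coefficients in $[1/C,C]$. Each of $\dot t,\dot w_i,\dot s_i$ is a signed partial sum of these forms. The eigenvalue bounds follow from the Cauchy–Schwarz inequality.

(ii) Let $\hat F$ be the quadratic polynomial that agrees with $F$ on the orthant $O=\{t>0,\ x_i>0>y_i\text{ for all }i\}$. Let $\dot v=(1,1,-\delta,\dots,1,-\delta)$, so that $\|\dot v\|=T$. The function $\hat F-\theta t$ is a positive combination of the squares of the $2m$ affine forms $r_i$ and $s_i-w_i$, whose gradients form a basis of $\dot v^\perp$. Hence $\nabla\hat F$ is constant along $\dot v$ and takes every value $g$ with $g^\top\dot v=\theta$. We may thus choose $\bar v$ with $\bar t=N-\frac12$ and $\nabla\hat F(\bar v)=\theta\dot v/T^2$.

The derivation of (3.8) applies to $\hat F$ as well, and gives $|r_i|+|s_i-w_i|\le C\theta$ at $\bar v$. Consequently $(\bar x_i,\bar y_i)$ differs from $(c_i-\frac12)(1,-\delta)$ by at most $Cm\theta\le C/m$. For large $m$ we conclude that $\bar v\in O$ and $E(\bar v)\le Cm\theta^2<\theta/2$. □

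For $t\in[0,N]$, the floor of the valley is parametrized by

$$S_0(t)=t,\qquad W_i(t)=S_{i-1}(t)-c_i,\qquad S_i(t)=|W_i(t)|.$$

These functions are 1-Lipschitz. By induction on $i\ge1$, $S_i(t)$ is the distance from $t$ to the set $Z_i$ of odd multiples of $c_i$. In particular, $|W_i|\le c_i$. The next lemma shows that a long move along the valley has to cross some fold deeply.

**Lemma 3.4** *Let $t,t'\in[0,N]$ and $X:=|t'-t|\ge4$.*

*(i) There is an index $i$ such that $W_i(t)$ and $W_i(t')$ have opposite signs and moduli at least $X/64$.*

*(ii) At most one index $i$ satisfies both $c_i>X/16$ and $|W_i(t)|\le X/64$.*

*Proof* The sets $Z_i$ are pairwise disjoint, and distinct points of $Z:=\bigcup_{c_i>X/16}Z_i$ are more than $X/16$ apart. This proves (ii).

For (i), let $o_i=\min(|W_i(t)|,|W_i(t')|)$ if $W_i(t)W_i(t')<0$, and $o_i=0$ otherwise. Then

$$|S_i(t')-S_i(t)|=|S_{i-1}(t')-S_{i-1}(t)|-2o_i.$$

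Since $0\le S_m\le1$, we get $\sum_io_i\ge(X-1)/2\ge3X/8$. The indices with $c_i\le X/16$ contribute at most $X/8$ to this sum. Each other index with $o_i>0$ gives its own point of $Z$ between $t$ and $t'$, and there are at most 16 such points. Hence $o_i\ge X/64$ for some $i$. □

### 3.2 Realization by a concave prior

We can write

$$F(v)=Q(v)+\frac{1-\delta^2}2\sum_{j=1}^n(v_j)_-^2,$$

where $Q$ is a quadratic polynomial. Its Hessian $M$ satisfies $M_{jl}=0$ for $|j-l|>3$. Moreover $\|M\|\le18\delta$, since the terms $P_i$ contribute at most $2\delta$ and the terms $r_i^2$ at most $16\delta$. By (3.1), the matrix $\kappa I+KM$ is positive definite. We let $A$ be its Cholesky factor, so that

$$A^\top A=\kappa I+KM,\qquad\|A^\top A-\kappa I\|\le\zeta\kappa. \tag{3.9}$$

The term $\kappa I$ cancels the curvature of the prior just above the Huber threshold. To make this precise, set

$$V(\xi):=\frac\kappa2\xi^2+\alpha\psi_\gamma(|\gamma+\xi|)-\alpha\psi_\gamma(\gamma)-b\gamma\xi.$$

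Then $V(\xi)=\frac12(b+\kappa)\xi^2$ on $[-2\gamma,0]$. On $[0,\infty)$ the function $V$ is convex by (2.2), and $V(0)=V'(0)=V''(0+)=0$.

Given a scale $h>0$, we substitute $u=\gamma\mathbf 1+hv$, where $\mathbf 1=(1,\dots,1)$. Since $A$ is invertible, the choice of $z$ can produce any linear term. We choose it such that

$$f_\gamma(\gamma\mathbf 1+hv)=\text{const}+Kh^2F_h(v),\qquad F_h(v):=Q(v)+\sum_{j=1}^n\frac{V(hv_j)}{Kh^2}. \tag{3.10}$$

If $hv_j\ge-2\gamma$ for all $j$, then

$$F_h(v)=F(v)+\sum_{j=1}^n\pi_h(v_j),\qquad\pi_h(\xi):=\frac{V(h\xi_+)}{Kh^2}. \tag{3.11}$$

The function $\pi_h$ is nonnegative and convex. As $h\to0$, it tends to zero in $C^2$ on bounded sets.

**Lemma 3.5** *There is a closed ball $\mathcal B$, independent of $h$, such that the following holds for all sufficiently small $h$.*

*(i) The ball $\mathcal B$ contains $\{F_h\le\theta N\}$. On $\mathcal B$ we have $hv_j>-2\gamma$ for all $j$, and*

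$$0\le F_h-F\le\theta,\qquad\|\nabla F_h-\nabla F\|\le\frac\theta{4T}. \tag{3.12}$$

*(ii) We have $|\min F_h|\le\theta$, and $F_h$ has exactly one stationary point in $\mathbb R^n$. No coordinate of this point vanishes, and the eigenvalues of $\nabla^2F_h$ there lie in $[1/(Cm^2),C]$.*

*Proof* We first bound the level set and the stationary points independently of $h$. Let $Y(\xi)$ denote either $2V(\xi)$ or $\xi V'(\xi)$. The derivative of $\alpha\psi_\gamma$ lies in $[0,b\gamma]$. Hence $V'(\xi)\le\kappa\xi$ for $\xi\le0$, and $V'(\xi)\ge\max(0,\kappa\xi-b\gamma)$ for $\xi\ge0$. For both choices of $Y$ it follows that $Y\ge0$ and

$$Y(\xi)=(b+\kappa)\xi^2\ \text{ on }[-2\gamma,0],\qquad Y(\xi)\ge\kappa\xi^2\ \text{ for }\xi\le0,\qquad Y(\xi)\ge\tfrac\kappa2\xi^2\ \text{ for }\xi\ge\tfrac{4b\gamma}\kappa.$$

Define

$$\tilde P(x,y):=\frac{\delta^2}2(x^2+y^2)+\delta xy+\frac{Y(hx)+Y(hy)}{2Kh^2}.$$

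If $hx,hy\ge-2\gamma$, then $\tilde P\ge P$. Otherwise, let $hy<-2\gamma$, say. Young's inequality gives

$$2Kh^2\tilde P\ge\frac\kappa2(hy)^2+Y(hx)-\frac{2(K\delta)^2}\kappa(hx)_+^2\ge\kappa\gamma^2. \tag{3.13}$$

Indeed, by (3.1) the subtracted term is at most $Y(hx)$ if $hx\ge4b\gamma/\kappa$, and at most $\kappa\gamma^2$ otherwise.

For the first and the second choice of $Y$, respectively, we have

$$F_h(v)=\theta t+\frac{Y(ht)}{2Kh^2}+\sum_i\tilde P(x_i,y_i)+\frac\delta2\sum_ir_i^2,$$

$$\frac12v^\top\nabla F_h(v)=\frac{\theta t}2+\frac{Y(ht)}{2Kh^2}+\sum_i\tilde P(x_i,y_i)+\frac\delta2\sum_ir_i(r_i-c_i).$$

Here $\tilde P\ge0$ and $Y(ht)/(2Kh^2)\ge\kappa t_-^2/(2K)$. Thus, if $F_h(v)\le\theta N$ or $\nabla F_h(v)=0$, then $t$, all $r_i$ and all $\tilde P(x_i,y_i)$ are bounded independently of $h$. For small $h$ this excludes (3.13), so that all $P_i$ are bounded as well. The relations $w_i=s_{i-1}-c_i+r_i$ and $|s_i|\le|w_i|+C\sqrt{P_i}$ now bound $v$. Let $\mathcal B$ contain all these points and a neighborhood of $v^*$. Then (i) follows from (3.11), and $|\min F_h|\le\theta$ follows from (3.12) and Lemma 3.3(i).

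Since $F_h$ is coercive, it has a stationary point. Take a ball around $v^*$ inside $\mathcal B$ on which no coordinate vanishes. The point $v^*$ is the only zero of $\nabla F$, and $\nabla F_h\to\nabla F$ uniformly on $\mathcal B$. Hence, for small $h$, all stationary points of $F_h$ lie in this ball. There $\nabla^2F_h(v)=\nabla^2F(v^*)+D(\pi_h''(v))$ with $0\le\pi_h''\le1$. Lemma 3.3(i) gives the eigenvalue bounds, and strict convexity gives uniqueness. □

### 3.3 Progress along the valley

From now on, $h$ is as in Lemma 3.5. We express steps and levels in terms of $v$ and $F_h$ by means of (3.10). The following lemma is the main estimate. It bounds the progress of a regular step by the height of the level above the floor of the valley.

**Lemma 3.6** *Let the step from $v$ to $v^+$ be $\Gamma$-regular at a level $\ell\le\theta N$, and put $e:=\ell-\theta t$. Then $e\ge0$ and*

$$|t^+-t|\le C\,(1+m\sqrt e).$$

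*Proof* Consider any point $v'$ of the segment $[v,v^+]$ with $F_h(v')\le\ell$. By (3.12) we have $\theta t'+E(v')\le\ell$. Thus $e\ge0$, $t'\le N$, and $E(v')\le e+\theta|t^+-t|$. Write $\hat t'=\max(t',0)$. Induction on $i$ shows that $|w_i'-W_i(\hat t')|$ and $|s_i'-S_i(\hat t')|$ are at most

$$t'_-+\sum_{j=1}^m\Big(|r_j'|+\big|s_j'-|w_j'|\big|\Big)\le C\sqrt{mE(v')}.$$

If $x_i'y_i'\ge0$, then also $|w_i'|\le C\sqrt{P_i'}$ by Lemma 3.1. Hence, with

$$\varrho:=C\sqrt{m\,(e+\theta|t^+-t|)}$$

and a suitable $C$, every such point $v'$ satisfies

$$t'_-\le\varrho,\qquad|w_i'-W_i(\hat t')|\le\varrho,\qquad|s_i'-S_i(\hat t')|\le\varrho, \tag{3.14}$$

$$|W_i(\hat t')|\le\varrho\quad\text{whenever }x_i'y_i'\ge0. \tag{3.15}$$

We claim that

$$|t^+-t|\le C(1+\sqrt m\,\varrho). \tag{3.16}$$

Since $m^2\theta\le1$, this gives $|t^+-t|\le C(1+m\sqrt e+\sqrt{|t^+-t|})$, which implies the lemma.

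*Case (R2).* Let $v'=(1-\lambda)v+\lambda v^+$ be the intermediate point, and let $X=|\hat t'-\hat t|$. Suppose that $X\ge4$ and $X>64\varrho$. Lemma 3.4(i) and (3.14) provide an index $i$ with $w_iw_i'<0$ and $|w_i|\ge X/64-\varrho$. Then $w_i^+$ has the sign of $w_i'$, and $|w_i'|=\lambda|w_i^+|-(1-\lambda)|w_i|$. Since $s_i$ is affine along the segment, we obtain

$$2(1-\lambda)|w_i|=(s_i'-|w_i'|)-(1-\lambda)(s_i-|w_i|)-\lambda(s_i^+-|w_i^+|).$$

By (3.14), the right-hand side is at most $4\varrho$. As $\lambda\le1/2$, it follows that $X\le320\varrho$. In all cases, therefore, $X\le4+320\varrho$. Now (3.16) follows from $|t^+-t|\le\Gamma|t'-t|\le\Gamma(X+2\varrho)$.

*Case (R1).* Let $\Delta=v^+-v$ and $X=|\hat t^+-\hat t|$, so that $|t^+-t|\le X+2\varrho$. We may assume that $X\ge4$ and $X>256\varrho$.

On $\mathcal B$ we have $|u_j|<\gamma$ exactly when $v_j<0$. By (2.2) and (3.9), this gives $H(u)\succeq K\big(M+(1-\delta^2)D(\chi_{\{v<0\}})\big)$, where $\chi$ denotes an indicator. After dropping the nonnegative contributions of $t$ and of the $r_i$, condition (R1) yields

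$$\sum_{i=1}^m\Phi_i\le\Gamma\|\nabla F_h(v)\|\|\Delta\|, \tag{3.17}$$

where

$$\Phi_i:=\delta^2(\Delta x_i^2+\Delta y_i^2)+2\delta\,\Delta x_i\Delta y_i+(1-\delta^2)\big(\chi_{\{x_i<0\}}\Delta x_i^2+\chi_{\{y_i<0\}}\Delta y_i^2\big).$$

By (3.14), both $|\Delta w_i|$ and $|\Delta s_i|$ are at most $\min(X,2c_i)+2\varrho$. Hence (3.2) gives

$$\Delta x_i^2+\Delta y_i^2\le3\min(X,2c_i)^2+12\varrho^2. \tag{3.18}$$

We distinguish three kinds of indices.

First, let $i_0$ be the index from Lemma 3.4(i) for $\hat t$ and $\hat t^+$. Since $|W_{i_0}(\hat t)|>\varrho$, we have $x_{i_0}y_{i_0}<0$ by (3.15), and $w_{i_0}$ has the same sign $\sigma$ as $W_{i_0}(\hat t)$. By (3.2), $\Phi_{i_0}=\frac14(1-\delta^2)^2(\Delta s_{i_0}-\sigma\Delta w_{i_0})^2$. Moreover, (3.14) gives

$$\Delta s_{i_0}-\sigma\Delta w_{i_0}\ge2|W_{i_0}(\hat t^+)|-4\varrho\ge X/64.$$

Thus $\Phi_{i_0}\ge2^{-15}X^2$.

Second, let $\mathcal J=\{i:x_i\ge0,\ y_i\ge0\}$. By (3.15) and Lemma 3.4(ii), at most one $i\in\mathcal J$ has $c_i>X/16$. Therefore $\sum_{i\in\mathcal J}\min(X,2c_i)^2\le\frac43X^2$. Using $\Phi_i\ge-\delta(\Delta x_i^2+\Delta y_i^2)$, (3.18) and (3.1), we find

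$$\sum_{i\in\mathcal J}\Phi_i\ge-\delta\,(4X^2+12m\varrho^2)\ge-2^{-16}X^2-m\varrho^2.$$

Third, every remaining index has $y_i<0$ or $x_i<0$. Then $\Phi_i\ge(\Delta y_i+\delta\Delta x_i)^2$ or $\Phi_i\ge(\Delta x_i+\delta\Delta y_i)^2$, respectively, so that $\Phi_i\ge0$.

On the right-hand side of (3.17), we have $\|\Delta\|\le C\sqrt m\,X$ by (3.18). By (3.7) and (3.12), we also have $\|\nabla F_h(v)\|\le2\theta+C\sqrt e\le C(1+\varrho)/\sqrt m$. Altogether,

$$2^{-16}X^2\le m\varrho^2+C(1+\varrho)X,$$

which proves (3.16). □

We can now state the main result.

**Theorem 3.7 (Lower bound)** *Assume (2.2), and let $G=I$, $\alpha>0$, $\Gamma\ge2$, $0<\zeta\le1/2$ and $0<\omega\le1$. There is a constant $C$, depending only on $b/\kappa$, $\zeta$ and $\Gamma$, such that for every odd $n\ge C$ there exist $A\in\mathbb R^{n\times n}$, $z\in\mathbb R^n$ and a nonempty open set $U\subset\mathbb R^n$ with the following properties.*

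*(i) The matrix $A$ is triangular with at most four nonzero entries per row, and $\|A^\top A-\kappa I\|\le\zeta\kappa$.*

*(ii) The function $f_\gamma$ has exactly one stationary point $u^*$. We have $|u_j^*|\ne\gamma$ for all $j$, and $\nabla^2f_\gamma(u^*)$ is positive definite with condition number at most $Cn^2$.*

*(iii) Let $u^0\in U$, and let every step of the sequence $(u^k)$ be $\Gamma$-regular at level $f_\gamma(u^0)$. Then for all $k\le2^{n/4}/C$,*

$$\|\nabla f_\gamma(u^k)\|>\tfrac12\|\nabla f_\gamma(u^0)\|,\qquad f_\gamma(u^k)-f_\gamma(u^*)>\tfrac12\big(f_\gamma(u^0)-f_\gamma(u^*)\big). \tag{3.19}$$

*(iv) Let $u^0\in U$, and for every $k$ let the $k$th step be $\Gamma$-regular at level $f_\gamma(u^k)$ and satisfy (2.8). Then (3.19) holds for all $k\le2^{n/2}/C$.*

*(v) For $u^0\in U$ and $\varepsilon=\frac12\|\nabla f_\gamma(u^0)\|$, we have $\mathcal N\le Cn^32^{n/2}/\omega$.*

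*Proof* We take $A$ and $z$ from Sect. 3.2. Assertion (i) follows from (3.9) and the band structure of $M$, and (ii) follows from Lemma 3.5(ii). Let $U$ be the image under $v\mapsto\gamma\mathbf 1+hv$ of the open set

$$\Big\{v:\ t>N-1,\quad F_h(v)<\theta N,\quad\|\nabla F_h(v)\|<\frac{3\theta}{2T}\Big\}.$$

For small $h$, this set contains the point $\bar v$ of Lemma 3.3(ii).

By (3.5) and (3.12), we have $\|\nabla F_h(v)\|\ge3\theta/(4T)$ whenever $F_h(v)\le\theta N$ and $t\ge0$. Lemma 3.5 also gives

$$F_h(v^0)-\min F_h<\theta(N+1),\qquad F_h(v^k)-\min F_h\ge\theta(t^k-1).$$

Since $N\ge8$, it follows that (3.19) holds whenever $t^k\ge3N/4$. The same bounds, together with (3.10) and $L\le3K$, give $\mathcal N\le CNT^2/\theta$. This proves (v).

For (iii), put $\vartheta_k=N+1-t^k\ge1$. We apply Lemma 3.6 with $\ell=F_h(v^0)$. At the $k$th step we have $m^2e\le m^2\theta\,\vartheta_k\le\vartheta_k$, and hence $\vartheta_{k+1}\le\vartheta_k+C\sqrt{\vartheta_k}$. Since $\vartheta_0<2$, this implies $\sqrt{\vartheta_k}\le\sqrt2+Ck$. After enlarging $C$, we obtain $t^k\ge3N/4$ for all $k\le\sqrt N/C$.

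For (iv), put $e_k=F_h(v^k)-\theta t^k$. We show that $e_k\le C/m^2$ for all $k$. Initially $e_0<\theta\le m^{-2}$. Condition (2.8) is invariant under the scaling (3.10), so that

$$e_{k+1}-e_k\le\theta\,|t^{k+1}-t^k|-\omega\,\|\nabla F_h(v^k)\|\,\|v^{k+1}-v^k\|.$$

If $\|\nabla F_h(v^k)\|\ge m^{-2}=\theta/\omega$, then $e_{k+1}\le e_k$. Otherwise $\|\nabla F(v^k)\|\le2m^{-2}$, and (3.5), (3.6) and (3.12) give $e_k\le C/m^2$. Lemma 3.6 with $\ell=F_h(v^k)$ then yields $|t^{k+1}-t^k|\le C$, and hence $e_{k+1}\le e_k+C\theta\le C/m^2$. The constant in this second case does not depend on earlier iterates, so the bound on $e_k$ follows by induction.

A final application of Lemma 3.6 gives $|t^{k+1}-t^k|\le C$ for all $k$. Thus $t^k\ge N-1-Ck$, and $t^k\ge3N/4$ for all $k\le N/C$ after enlarging $C$. Since $N=2^{(n-1)/2}$, the proof is complete. □

## 4 Consequences for selected methods and models

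### 4.1 Complexity of the R-regularized Newton scheme

Theorem 3.7 shows that Theorem 2.3 can be improved by at most a logarithmic factor.

**Theorem 4.1 (Sharpness of the upper bound)** *Fix $\psi$ and $\gamma$ satisfying (2.2), as well as $\alpha>0$, $\Lambda\ge2$ and the parameters of Algorithm 2.2. There is $c>0$ with the following property. For every sufficiently large $\mathcal N_0$, there are a problem (2.1) with $G=I$ and $n\le2\log_2\mathcal N_0$, an initial guess $u^0$, and a tolerance $\varepsilon$ with $\mathcal N\le\mathcal N_0$, such that every run of Algorithm 2.2 whose line search has expansion factor $\Lambda$ satisfies*

$$\|\nabla f_\gamma(u^k)\|>\varepsilon\qquad\text{for all }k\le\frac{c\,\mathcal N_0}{\log^3\mathcal N_0}.$$

*The problem has properties (i) and (ii) of Theorem 3.7, and $\varepsilon=\frac12\|\nabla f_\gamma(u^0)\|$.*

*Proof* Apply Theorem 3.7 with $\Gamma=2\Lambda$, $\zeta=1/2$ and $\omega=\tau_1\varepsilon_d$. Let $n$ be the largest odd integer with $Cn^32^{n/2}/\omega\le\mathcal N_0$. Then $n\le2\log_2\mathcal N_0$ and $2^{n/2}\ge\omega\mathcal N_0/(2C(n+2)^3)$. The claim follows from Lemma 2.5 and assertions (iv) and (v). □

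These problems lie within the setting of [9]. The threshold $\bar\epsilon_d$ of [9, Theorem 3.3] is at least $\kappa/(3\kappa+2b)$, so any $\varepsilon_d$ below this number is admissible for all $n$. By Theorem 2.3, coercivity and uniqueness of the stationary point, the iterates converge to $u^*$. The matrices $B^k\succeq H(u^k)$ are then eventually uniformly positive definite. Hence $d^k\to0$, and the dual iterates defined by [9, (3.13)] converge as well. All hypotheses of the superlinear convergence theorem [9, Theorem 3.8] are thus met, although exponentially many iterations pass before the gradient norm is halved.

The stopping test in [9] asks for a reduction of the primal-dual residual [9, (2.5)] by a factor of $10^{-7}$. For $G=I$, the norm of this residual is at least $\|\nabla f_\gamma(u)\|/\sqrt{1+b^2}$, and it equals $\|\nabla f_\gamma(u^0)\|$ initially if $p^0=\varphi(\mu^0)^{-1}u^0$. For the values $\alpha=\gamma=10^{-3}$ and $q=3/4$ in [9, Sect. 4.1], the residual therefore stays above 8% of its initial value as long as (3.19) holds.

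Theorem 4.1 does not cover line searches that take steps far longer than the unit step without an intermediate decrease, as global minimization along the ray may do.

### 4.2 Trust-region and reweighting methods

Exponential behavior persists if the R-regularization and the angle test (2.4) are replaced by other devices.

**Corollary 4.2** *Consider the problems of Theorem 3.7 with $\Gamma=2$, and let $u^0\in U$. Suppose that $f_\gamma(u^k)\le f_\gamma(u^0)$ for all $k$, and that each step $\Delta=u^{k+1}-u^k$ has one of the following properties.*

*(a) We have $\nabla f_\gamma(u^k)^\top\Delta+\frac12\Delta^\top B\Delta\le0$ for some symmetric matrix $B\succeq H(u^k)$.*

*(b) The step does not increase a convex majorant of $f_\gamma$ that agrees with $f_\gamma$ at $u^k$.*

*(c) We have $f_\gamma(u^k+\frac12\Delta)\le f_\gamma(u^0)$.*

*Then (3.19) holds for all $k\le2^{n/4}/C$.*

*Proof* Property (a) implies (R1). Property (b) implies (c), which is (R2). Now apply Theorem 3.7(iii). □

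Case (a) includes trust-region methods based on a generalized Hessian, with any norm, any radius rule and any subproblem solver that decreases the model. It also includes cubic regularization. Case (b) includes iteratively reweighted least squares and difference-of-convex algorithms. Case (c) includes any search direction, for instance the BFGS direction, when the step ends at the first local minimizer along the ray.

### 4.3 Other sparsifying transforms

Finally, the choice $G=I$ is not essential for an exponential bound.

**Corollary 4.3** *Let $n$, $A$, $z$ and $U$ be as in Theorem 3.7 with $\Gamma=2\Lambda$, and let $G\in\mathbb R^{n\times n}$ be invertible. Consider (2.1) with the fidelity term $\frac12\|AGu-z\|^2$, and let $Gu^0\in U$. Then every run of Algorithm 2.2 with exact linear solves and expansion factor $\Lambda$ needs more than $2^{n/4}/C$ iterations to halve the objective gap.*

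*Proof* In the variable $Gu$, the objective is that of Theorem 3.7. If $a^k\le2$, then $B^k\succeq H(u^k)$ and $B^kd^k=-g^k$ give $\Delta^\top H(u^k)\Delta\le2|(g^k)^\top\Delta|$ for $\Delta=a^kd^k$. This inequality is invariant under linear changes of variables, so it implies (R1) for the sequence $(Gu^k)$. If $a^k>2$, then (R2) holds as in Lemma 2.5, and this condition is invariant as well. The claim follows from Theorem 3.7(iii). □

Taking for $G$ the difference matrix with a Dirichlet condition at one end gives a one-dimensional nonconvex total variation model with forward operator $AG$. Taking $G=A^{-1}$ gives a denoising model with fidelity term $\frac12\|u-z\|^2$ and a well-conditioned analysis operator. Overcomplete transforms, such as the two-dimensional gradient, are not covered by this argument.
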